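# Gaussian Wave Packets Minimize the Fisher Action of Free Quantum Hydrodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum-hydrodynamic generative modeling, a reference density is transported by the free Schrödinger evolution, and the initial phase is the only control. The Fisher information is the part of the Hamiltonian that separates this transport from ballistic motion. We ask how small it can be over the whole evolution.

We prove that, for every finite-energy state in $\mathbb R^d$, the time integral of the Fisher information is at least $2\pi md/\hbar$. We also prove a sharp Schrödinger analogue of de Bruijn's identity: for every initial phase, a weighted time integral of the entropy gain is bounded by the Fisher information of the reference density alone. Both inequalities extend to all Rényi orders $\alpha\ge1$, and the first fails for every $\alpha<1$.

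Gaussian wave packets are the only extremal states for $d=1$. In any dimension, they are the only regular extremal states that are vacuum-free on a time interval. For $d\ge2$, there is also an infinite-dimensional family of extremal vortex states. The proofs rest on an exact identity showing that the entropy extends superharmonically to complex time. As consequences, we obtain a sharp Fisher-information uncertainty relation for pure states and a refinement of the Wehrl–Lieb inequality.

*AMS MSC (2020):* Primary: 35Q41, 94A17; Secondary: 35A23, 81S07, 31A05, 30H20

## 1. Introduction

Many generative models move a reference density along an evolution equation, and their analysis relies on how entropy and Fisher information change along the way. For the heat flow $\partial_s\rho=\frac12\Delta\rho$, which underlies diffusion models, the two functionals

$$
h(\rho):=-\int_{\mathbb R^d}\rho\log\rho\,dx,\qquad \mathcal I(\rho):=4\int_{\mathbb R^d}|\nabla\sqrt\rho|^2\,dx
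$$

are linked by de Bruijn's identity $\frac{d}{ds}h=\frac12\mathcal I$ (*cf.* [18]).

Antil, Kaltenbach, and Shah [2] recently proposed to generate samples with the *free Schrödinger equation*. In units with $\hbar=1$, it reads

$$
\mathrm i\,\partial_t\Psi=-\tfrac1{2m}\Delta\Psi\quad\text{in }\mathbb R^d\times\mathbb R,\qquad \Psi(\cdot,0)=\Psi_0=\sqrt{\rho_0}\,e^{\mathrm i\theta_0}. \tag{1.1}
$$

The reference density $\rho_0$ is fixed, and the phase $\theta_0$ steers the Born density $\rho_t:=|\Psi(\cdot,t)|^2$. In Madelung variables, the conserved energy is the hydrodynamic kinetic energy plus $\frac1{8m}\mathcal I(\rho_t)$. The second term is the mean of the Bohm quantum potential. Without it, samples would move along straight lines.

Our starting point is the family of Gaussian packets in [2, Prop. 3.1]. Their width satisfies $\sigma(t)^2=(\sigma_0+a_0t)^2+t^2/(4m^2\sigma_0^2)$, where $a_0$ is set by the phase. Hence

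$$
\int_{\mathbb R}\mathcal I(\rho_t)\,dt=\int_{\mathbb R}\frac{d}{\sigma(t)^2}\,dt=2\pi md .
$$

We call the integral on the left the *Fisher action*. In this family, the width and the control redistribute Fisher information in time but never change its total. Can a different reference density, or a nonquadratic phase, lower the total?

We show that it cannot. Every normalized finite-energy solution of (1.1) satisfies

$$
\int_{\mathbb R}\mathcal I(\rho_t)\,dt\ \ge\ 2\pi md . \tag{1.2}
$$

In physical units, the time integral of the mean quantum potential is at least $\pi d\hbar/4$. The same mechanism gives a bound at each single time,

$$
\int_0^\infty\frac{h(\rho_t)+h(\rho_{-t})-2h(\rho_0)}{t^2}\,dt\ \le\ \frac{\pi}{2m}\,\mathcal I(\rho_0). \tag{1.3}
$$

The right-hand side does not involve the phase. For $m=1$, (1.3) reads $-(-\partial_t^2)^{1/2}h\le\frac12\mathcal I$, so it is a de Bruijn inequality for a time-reversible flow. Every Gaussian packet attains equality in both (1.2) and (1.3).

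To prove them, we construct a superharmonic function on a half-plane of complex times. Its boundary value is the entropy gain, and its inward normal derivative is $\frac12\mathcal I(\rho_t)$. Then (1.2) is a balance of fluxes, and (1.3) is the minimum principle.

**Relation to previous work and novelty.** For Gaussian packets, the Fisher action divided by $4m$ is the total Gouy phase of optics (*cf.* [10]). The same integral occurs in the phase offset of [2, Prop. 3.1].

For general states, the classical inequalities do not give a uniform bound. If $d=m=1$, the Cramér–Rao inequality bounds the Fisher action below by $\pi/\sqrt{\det\mathsf C}$, where $\mathsf C$ is the position–momentum covariance matrix. This number is at most $2\pi$ by the uncertainty principle, and it can be arbitrarily small. Stam's inequality [18] requires upper bounds on entropies, whereas the entropic uncertainty principle [3, 5] supplies lower bounds.

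The closest earlier question is due to Hall [11]. He conjectured that the product of the position and momentum Fisher informations of a pure state on the line is at least $4$. This holds for real wave functions [17] but fails in general, already along free evolutions [16]. Corollary 4.4 shows that the Gaussian bound becomes true when the Fisher information is averaged over all quadratures. It also sharpens Lieb's bound [15] on the Wehrl entropy of a pure state. We are not aware of an earlier version of (1.2) with any positive constant, or of (1.3).

Several ingredients are known. We use the complex-time Segal–Bargmann transform (*cf.* [9]). Formula (3.8) is an identity of Carlen [6]. The orthogonal splitting in the proof of Theorem 3.1 resembles curvature computations such as Berndtsson's [4]. The last step of Theorem 5.2 is Hudson's argument [13]; see [7] for recent work on complex zeros of wave functions. The vortex states in Proposition 5.1 are known in optics as spiral beams [1]. To our knowledge, the variance identity (3.3) is new.

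**Main contributions.**

- *Superharmonicity.* We compute the complex-time Laplacian of the Rényi entropy exactly (Theorem 3.1).
- *Sharp Fisher action.* We prove (1.2) for all finite-energy states and extend it to all Rényi orders $\alpha\ge1$ (Theorem 4.1). This range is optimal (Proposition 6.1).
- *Sharp de Bruijn inequality.* We prove (1.3) in the same range (Theorem 4.2).
- *Extremal states.* The two inequalities have the same extremal states. These are Gaussian if $d=1$ or if there is no vacuum, but not in general (Proposition 5.1 and Theorem 5.2).

**Organization of the paper.** Section 2 fixes the setting and introduces complex time. Section 3 proves superharmonicity, and Section 4 derives the inequalities. Section 5 treats equality. Section 6 evaluates the Fisher action on an explicit non-Gaussian family.

## 2. Entropy and Fisher Information of the Free Evolution

This section defines the functionals under study and lifts the Born density to complex time.

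The solution with mass $m$ at time $t$ equals the solution with mass $1$ at time $t/m$. We therefore take $m=1$, except in statements that display $m$. The Fourier transform is $\widehat f(\xi):=(2\pi)^{-d/2}\int e^{-\mathrm ix\cdot\xi}f(x)\,dx$. For complex vectors, $v\cdot w:=\sum_jv_jw_j$ is bilinear.

### 2.1. Functionals and analytical setting

For a probability density $\rho$ and $\alpha>0$, the *Rényi entropy* and the associated Fisher information are

$$
h_\alpha(\rho):=\frac1{1-\alpha}\log\int\rho^\alpha\quad(\alpha\neq1),\qquad
\mathcal I_\alpha(\rho):=4\alpha\,\frac{\int_{\{\rho>0\}}\rho^{\alpha-1}|\nabla\sqrt\rho|^2}{\int\rho^\alpha}.
$$

We put $h_1:=h$ and note that $\mathcal I_1=\mathcal I$. With this normalization, $\frac d{ds}h_\alpha=\frac12\mathcal I_\alpha$ along the heat flow. Both functionals are additive on product densities, and $\mathcal I_\alpha(\mathcal N(\mu,\sigma^2I_d))=d/\sigma^2$ for every $\alpha$.

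**Assumption 2.1** (Admissible data). Let $\alpha\ge1$.

- (A.1) $\Psi_0\in H^1(\mathbb R^d;\mathbb C)$ and $\|\Psi_0\|_{L^2}=1$.
- (A.2) If $\alpha>1$, then $\widehat\Psi_0\in L^1\cap L^\infty$.
- (A.3) In statements that contain $h_1(\rho_t)$, we also require $|x|\Psi_0\in L^2$.

Normalized Schwartz functions satisfy all three conditions, and vacuum is allowed. Inequality (1.2) needs only (A.1).

The free evolution acts continuously on $\Sigma:=\{f\in H^1:|x|f\in L^2\}$, and $\Sigma$ embeds into $L^{2\pm\delta}$ for small $\delta>0$. Since $r^2|\log r^2|\le C(r^{2-\delta}+r^{2+\delta})$, the entropy $h_1(\rho_t)$ is finite and depends continuously on $\Psi_0\in\Sigma$.

### 2.2. Complex-time representation

Let $\mathbb H:=\{\zeta=s+\mathrm it:s>0\}$. The function

$$
\Phi(z,\zeta):=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{\mathrm iz\cdot\xi-\zeta|\xi|^2/2}\,\widehat\Psi_0(\xi)\,d\xi
$$

is holomorphic on $\mathbb C^d\times\mathbb H$ and solves

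$$
2\partial_\zeta\Phi=\Delta_z\Phi,\qquad \Delta_z:=\textstyle\sum_j\partial_{z_j}^2. \tag{2.1}
$$

The boundary point $\zeta=\mathrm it$ corresponds to the physical time $t$.

We use two sets of coordinates. For $a,k\in\mathbb R^d$, let

$$
F_\zeta(a,k):=e^{-\zeta|k|^2/2}\,\Phi(a-\mathrm i\zeta k,\zeta)=(2\pi)^{-d/2}\int e^{\mathrm ia\cdot\xi-\zeta|\xi-k|^2/2}\,\widehat\Psi_0(\xi)\,d\xi , \tag{2.2}
$$

and define the *Husimi density* $Q_\zeta:=(s/\pi)^{d/2}|F_\zeta|^2$. For $x,\eta\in\mathbb R^d$, let

$$
V_\zeta(x,\eta):=\pi^{-d/4}e^{-|\eta|^2/2}\,\Phi(x+\mathrm i\sqrt s\,\eta,\zeta).
$$

The function $F_\zeta$ is convenient for differentiating in $\zeta$, and $V_\zeta$ is convenient near the boundary. They are related by

$$
|V_\zeta(a+tk,-\sqrt s\,k)|^2=s^{-d/2}Q_\zeta(a,k). \tag{2.3}
$$

**Proposition 2.2** (Complex-time densities). *Let (A.1) hold.*

*(i) The map $\zeta\mapsto F_\zeta$ is holomorphic from $\mathbb H$ to $L^2\cap L^\infty(\mathbb R^{2d})$. Each $Q_\zeta$ is a smooth probability density that is at most $1$, is positive almost everywhere, and tends to zero at infinity.*

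*(ii) The map $(\Psi_0,\zeta)\mapsto(V_\zeta,\nabla_xV_\zeta)$ extends continuously to $H^1\times\overline{\mathbb H}$, with values in $L^2$. Moreover, $\|\nabla_xV_\zeta\|_{L^2}=\|\nabla\Psi_0\|_{L^2}$ and*

$$
|V_{\mathrm it}(x,\eta)|^2=\rho_t(x)\,\pi^{-d/2}e^{-|\eta|^2}. \tag{2.4}
$$

*(iii) The norm $\|V_\zeta\|_{L^\infty}$ is locally bounded on $\mathbb H$. It is bounded on $\overline{\mathbb H}$ if $\widehat\Psi_0\in L^1$.*

*Proof.* Consider the linear map $g\mapsto(2\pi)^{-d/2}\int e^{\mathrm ia\cdot\xi}g(\xi-k)\widehat\Psi_0(\xi)\,d\xi$. By Plancherel's theorem, it is an isometry from $L^2(\mathbb R^d)$ to $L^2(\mathbb R^{2d})$. By the Cauchy–Schwarz inequality, it is a contraction into $L^\infty$. Approximating $g$ and $\Psi_0$ by Schwartz functions shows that its values vanish at infinity.

Apply this to $g=e^{-\zeta|\cdot|^2/2}$, which is holomorphic in $\zeta$ and has $\|g\|_{L^2}^2=(\pi/s)^{d/2}$. The map $(a,k)\mapsto a-\mathrm i\zeta k$ is a real-linear isomorphism onto $\mathbb C^d$, and $\Phi(\cdot,\zeta)$ is a nonzero entire function. So the zero set of $Q_\zeta$ is null, and (i) follows.

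The Fourier transform of $V_\zeta$ in $x$ is

$$
\pi^{-d/4}\,e^{-|\eta+\sqrt s\,\xi|^2/2}\,e^{-\mathrm it|\xi|^2/2}\,\widehat\Psi_0(\xi).
$$

For $\zeta\in\overline{\mathbb H}$, this defines an isometry $\Psi_0\mapsto V_\zeta$ that commutes with $\nabla_x$. It is strongly continuous in $\zeta$ by dominated convergence. This proves (ii) and the second part of (iii). The first part of (iii) follows from (2.3). ∎

One functional will describe both derivatives of the entropy. Let $0\ne f\in L^2(\mathbb R^{2d})$ satisfy $\nabla_xf\in L^2$, where $x$ denotes the first $d$ variables. If $\alpha>1$, assume also that $f$ is bounded. Set

$$
\Gamma_\alpha[f]:=\frac{\alpha}{\int|f|^{2\alpha}}\int_{\{f\ne0\}}|f|^{2\alpha}\,\frac{\nabla_xf}{f}\cdot\operatorname{Re}\frac{\nabla_xf}{f}.
$$

Its real part depends only on $|f|$:

$$
\operatorname{Re}\Gamma_\alpha[f]=\alpha\,\frac{\int|f|^{2\alpha-2}\,\big|\nabla_x|f|\big|^2}{\int|f|^{2\alpha}}\ \ge0 . \tag{2.5}
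$$

In particular, if $|f|^2$ is a density $\rho(x)$ times a function of the other variables, then $\operatorname{Re}\Gamma_\alpha[f]=\frac14\mathcal I_\alpha(\rho)$.

**Proposition 2.3** (Continuity). *Let $f_n\to f\neq0$ and $\nabla_xf_n\to\nabla_xf$ in $L^2$, and let $1\le\alpha_n\to\alpha$. Assume that the $f_n$ are uniformly bounded, or that $\alpha_n=1$ for all $n$. Then $\Gamma_{\alpha_n}[f_n]\to\Gamma_\alpha[f]$.*

*Proof.* Every subsequence has a further subsequence along which $f_n$ and $\nabla_xf_n$ converge almost everywhere and have an $L^2$ majorant. The integrands in the numerator and denominator are bounded by $C|\nabla_xf_n|^2$ and $C|f_n|^2$, respectively. They converge almost everywhere on $\{f\neq0\}$. On $\{f=0\}$ they tend to zero almost everywhere, because $\nabla_xf=0$ almost everywhere on that set. Dominated convergence finishes the proof. ∎

## 3. Superharmonicity of the Entropy in Complex Time

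We first compute the Laplacian of the complex-time entropy for $\alpha>1$. We then pass to the Shannon case and identify the boundary data.

For $\alpha>1$ and $\zeta\in\mathbb H$, define

$$
U_\alpha(\zeta):=h_\alpha(|V_\zeta|^2)=\frac1{1-\alpha}\log\int Q_\zeta^\alpha+\frac d2\log s , \tag{3.1}
$$

where the second equality follows from (2.3).

### 3.1. The variance identity

Write $\langle g\rangle:=\int gQ_\zeta^\alpha/\int Q_\zeta^\alpha$ and $\operatorname{Var}(g):=\langle|g-\langle g\rangle|^2\rangle$. Let $w:=\nabla_z\Phi/\Phi$, so that $\operatorname{div}w=\Delta_z\log\Phi$ away from the zeros of $\Phi$. Both are evaluated at $z=a-\mathrm i\zeta k$. We use $\partial_\zeta=\frac12(\partial_s-\mathrm i\partial_t)$. On functions of $\zeta$, $\Delta$ denotes $\partial_s^2+\partial_t^2=4\partial_\zeta\partial_{\bar\zeta}$.

**Theorem 3.1** (Variance identity). *Let (A.1) hold and let $\alpha>1$. Then $U_\alpha\in C^2(\mathbb H)$, $\langle|\operatorname{div}w|^2\rangle<\infty$, and*

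$$
\partial_\zeta U_\alpha=-\tfrac12\langle\operatorname{div}w\rangle=\Gamma_\alpha[V_\zeta],\qquad|\partial_\zeta U_\alpha|\le\frac d{2s}, \tag{3.2}
$$

$$
-\Delta U_\alpha=(\alpha-1)\operatorname{Var}(\operatorname{div}w). \tag{3.3}
$$

*Proof.* *Step 1: pointwise identities.* Fix $\zeta$ and put $\kappa:=\frac1{2s}$. Use $z=x+\mathrm iy=a-\mathrm i\zeta k$ as a coordinate on $\mathbb R^{2d}$, so that $y=-sk$. The Wirtinger derivatives $\partial_j,\bar\partial_j$ with respect to $z_j$ have constant coefficients in $(a,k)$. On $\{Q_\zeta>0\}$, let

$$
\ell:=\log Q_\zeta=\tfrac d2\log\tfrac s\pi-\tfrac{|y|^2}{s}+\log|\Phi|^2 .
$$

Then $\partial_j\ell=w_j-\mathrm ik_j$ and $\bar\partial_l\partial_j\ell=-\kappa\delta_{jl}$. Define

$$
\Lambda:=\Delta_z\ell=\operatorname{div}w+d\kappa,\qquad A:=\sum_j(\partial_j\ell)^2 .
$$

The function $\Lambda$ is holomorphic in $z$, and $\partial_j\bar A=-2\kappa\bar\partial_j\ell$. Hence

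$$
\Delta_z\bar\Lambda=0,\qquad\Delta_z\bar A=2d\kappa^2. \tag{3.4}
$$

Next, differentiate $\ell=\frac d2\log\frac s\pi+\log|F_\zeta|^2$ in $\zeta$ with $(a,k)$ fixed. By (2.1) and (2.2),

$$
\partial_\zeta\ell=\frac{d\kappa}2-\frac{|k|^2}2-\mathrm ik\cdot w+\frac12(\operatorname{div}w+w\cdot w)=\frac{\Lambda+A}2,
\qquad
\partial_{\bar\zeta}\partial_\zeta\ell=-\frac{d\kappa^2}2 .
$$

Since $2\alpha>2$, the functional $f\mapsto\int|f|^{2\alpha}$ is of class $C^2$ on $L^{2\alpha}$. By Proposition 2.2(i), $M(\zeta):=\int Q_\zeta^\alpha$ is therefore $C^2$ and can be differentiated under the integral sign. Hölder's inequality gives $\int|F_\zeta|^{2\alpha-2}|\partial_\zeta F_\zeta|^2<\infty$, so $\langle|\Lambda+A|^2\rangle<\infty$. We obtain

$$
\partial_\zeta\log M=\tfrac\alpha2\langle\Lambda+A\rangle,\qquad
\Delta\log M=\alpha^2\operatorname{Var}(\Lambda+A)-2\alpha d\kappa^2. \tag{3.5}
$$

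*Step 2: integrability.* Let $\varphi\in C^\infty(\mathbb R)$ vanish near $-\infty$. Since $Q_\zeta$ tends to zero at infinity, $\varphi(\ell)$ has compact support in $\{Q_\zeta>0\}$. For every smooth $g$ on that set, two integrations by parts give

$$
\int\big(\varphi'(\ell)\Lambda+\varphi''(\ell)A\big)\,g=\int\varphi(\ell)\,\Delta_zg . \tag{3.6}
$$

Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $e_n(r):=\chi(r+n)e^{\alpha r}$. Let $\varphi$ solve $\varphi''-\varphi'=e_n$ and vanish near $-\infty$. Then $\varphi'(r)=e^r\int_{-\infty}^re^{-q}e_n(q)\,dq$. By monotonicity of $\chi$, both $\varphi'$ and $\varphi$ lie between $0$ and $e_n/(\alpha-1)$.

Taking $g=\bar A$ in (3.6) yields

$$
\int e_n(\ell)|A|^2=2d\kappa^2\int\varphi(\ell)-\int\varphi'(\ell)(\Lambda+A)\bar A
\le C+C\Big(\int e_n(\ell)|A|^2\Big)^{1/2},
$$

with $C$ independent of $n$. Thus $\langle|A|^2\rangle<\infty$, and so $\langle|\Lambda|^2\rangle<\infty$.

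*Step 3: orthogonal splitting.* Now take $\varphi=e_n$ and $g\in\{1,\bar\Lambda,\bar A\}$ in (3.6). The first two derivatives of $e_n$ are bounded by $Ce^{\alpha r}$, so Step 2 allows $n\to\infty$. With $N:=\Lambda+\alpha A$, (3.4) gives

$$
\langle N\rangle=0,\qquad\langle N\bar\Lambda\rangle=0,\qquad\alpha\langle N\bar A\rangle=2d\kappa^2 . \tag{3.7}
$$

In particular, $\langle|N|^2\rangle=2d\kappa^2$. Since $\alpha(\Lambda+A)=N+(\alpha-1)\Lambda$, it follows that

$$
\alpha^2\operatorname{Var}(\Lambda+A)=2d\kappa^2+(\alpha-1)^2\operatorname{Var}(\Lambda).
$$

By (3.5),

$$
\Delta\log M=(\alpha-1)^2\operatorname{Var}(\Lambda)-2(\alpha-1)d\kappa^2 .
$$

Together with (3.1) and $\Delta(\frac d2\log s)=-2d\kappa^2$, this proves (3.3).

*Step 4: the gradient.* From (3.1), (3.5), and $\langle N\rangle=0$,

$$
\partial_\zeta U_\alpha=-\tfrac12\langle\Lambda\rangle+\tfrac{d\kappa}2=\tfrac\alpha2\langle A\rangle+\tfrac{d\kappa}2 .
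$$

The middle expression equals $-\frac12\langle\operatorname{div}w\rangle$.

One integration by parts gives $\int e_n'(\ell)|\partial\ell|^2=d\kappa\int e_n(\ell)$. Since $\alpha e_n\le e_n'\le Ce^{\alpha r}$, we first see that $\langle|\partial\ell|^2\rangle$ is finite and then that

$$
\alpha\langle|\partial\ell|^2\rangle=d\kappa . \tag{3.8}
$$

As $|A|\le|\partial\ell|^2$, this yields $|\partial_\zeta U_\alpha|\le d\kappa$. It also gives

$$
\partial_\zeta U_\alpha=\tfrac\alpha2\big\langle\partial\ell\cdot(\partial\ell+\bar\partial\ell)\big\rangle=\alpha\big\langle(w-\mathrm ik)\cdot\operatorname{Re}w\big\rangle .
$$

We have $w=\nabla_xV_\zeta/V_\zeta$, so $\langle|w|^2\rangle<\infty$ by Proposition 2.2. The two terms on the right are therefore separately integrable. For fixed $k$, the function $Q_\zeta^\alpha(\cdot,k)$ lies in $W^{1,1}(\mathbb R^d)$ and has gradient $2\alpha Q_\zeta^\alpha\operatorname{Re}w$. Hence $\langle k\cdot\operatorname{Re}w\rangle=0$ by Fubini's theorem. The remaining term is $\Gamma_\alpha[V_\zeta]$. ∎

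### 3.2. Boundary values and behavior at infinity

**Proposition 3.2** (Superharmonic extension of the entropy). *Let Assumption 2.1 hold. There is a unique real function $u=u_\alpha\in C^1(\overline{\mathbb H})$ with $u(0)=0$ and $\partial_\zeta u=\Gamma_\alpha[V_\zeta]$. It is superharmonic in $\mathbb H$ and has the following properties.*

*(i) $\partial_su(\mathrm it)=\frac12\mathcal I_\alpha(\rho_t)$ for all $t\in\mathbb R$.*

*(ii) $u(\mathrm it)=h_\alpha(\rho_t)-h_\alpha(\rho_0)$ for all $t\in\mathbb R$.*

*(iii) $0\le\partial_su\le d/s$ and $|u(\zeta)|\le C\log(2+|\zeta|)$.*

*(iv) For every $\lambda\in\mathbb R$, $s\,(\partial_su)(s+\mathrm i\lambda s)\to d/(1+\lambda^2)$ as $s\to\infty$.*

*Proof.* By Propositions 2.2 and 2.3, $\zeta\mapsto\Gamma_\alpha[V_\zeta]$ is continuous on $\overline{\mathbb H}$. For $\alpha>1$, the function $h_\alpha(|V_\zeta|^2)$ is also continuous on $\overline{\mathbb H}$, and we take $u:=U_\alpha-U_\alpha(0)$.

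For $\alpha=1$, the same two propositions show that

$$
\partial_\zeta U_\beta=\Gamma_\beta[V_\zeta]\to\Gamma_1[V_\zeta]\quad\text{locally uniformly in }\mathbb H\text{ as }\beta\downarrow1. \tag{3.9}
$$

Thus $U_\beta-U_\beta(1)$ converges in $C^1_{\rm loc}(\mathbb H)$ to a superharmonic function. Its gradient extends continuously to $\overline{\mathbb H}$, so the function itself extends to $C^1(\overline{\mathbb H})$. Subtracting a constant gives $u_1$. In all cases, $|\nabla u|\le d/s$ by (3.2).

(i) This follows from $\partial_su=2\operatorname{Re}\Gamma_\alpha[V_\zeta]$, (2.4), and (2.5).

(ii) For $\alpha>1$, use (2.4) and additivity. For all $\alpha\geq1$, we have

$$
u_\alpha(\mathrm it)=-2\int_0^t\operatorname{Im}\Gamma_\alpha[V_{\mathrm i\tau}]\,d\tau .
$$

For Schwartz data, Proposition 2.3 allows $\alpha\downarrow1$, which proves (ii) for $\alpha=1$. Both sides of (ii) are continuous in $\Psi_0\in\Sigma$, so the identity extends by density.

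(iii) The sign of $\partial_su$ is given by (2.5). If $s\ge1$, put $L:=2+|\zeta|$ and integrate $|\nabla u|\le d/s$ along the polygon $1\to L\to L+\mathrm it\to\zeta$. This gives $|u(\zeta)-u(1)|\le d(2\log L+1)$.

If $s<1$, then $u(\zeta)\le u(1+\mathrm it)$ by monotonicity. For $\alpha>1$, $u$ is bounded below because $V_\zeta$ is uniformly bounded. For $\alpha=1$, the lower bound follows from $\partial_su\le2\|\nabla\Psi_0\|_{L^2}^2$.

(iv) Put $\omega:=1+\mathrm i\lambda$ and

$$
f_s(x,k):=(2\pi)^{-d/2}\int e^{\mathrm ix\cdot\xi-\omega|\xi|^2/2}\,\widehat\Psi_0(k+\xi/\sqrt s)\,d\xi .
$$

Then $|f_s(x,k)|=s^{d/2}|F_{s\omega}(\sqrt s\,x,k)|$. By (2.3) and (2.5), $s\,(\partial_su)(s\omega)=2\operatorname{Re}\Gamma_\alpha[f_s]$.

Let $f_\infty:=\omega^{-d/2}e^{-|x|^2/(2\omega)}\widehat\Psi_0(k)$. Plancherel's theorem gives

$$
\|f_s-f_\infty\|_{L^2}^2+\|\nabla_x(f_s-f_\infty)\|_{L^2}^2
=\int(1+|\xi|^2)e^{-|\xi|^2}\big\|\widehat\Psi_0(\cdot+\xi/\sqrt s)-\widehat\Psi_0\big\|_{L^2}^2\,d\xi\to0 .
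$$

If $\alpha>1$, the $f_s$ are uniformly bounded by (A.2). By Proposition 2.3, the limit in (iv) is $2\operatorname{Re}\Gamma_\alpha[f_\infty]=d\operatorname{Re}(1/\omega)$. ∎

The limit in (iv) does not depend on the initial state. It supplies the universal constant in the next section.

## 4. Sharp Phase-Independent Inequalities

Both inequalities now follow from potential theory in the half-plane. We call $\Psi_0$ *$\alpha$-extremal* if $u_\alpha$ is harmonic.

### 4.1. The Fisher action

**Theorem 4.1** (Sharp lower bound). *Let $\alpha\ge1$, and let (A.1) and (A.2) hold. Then*

$$
\int_{\mathbb R}\mathcal I_\alpha(\rho_t)\,dt\ \ge\ 2\pi md , \tag{4.1}
$$

*with equality if and only if $\Psi_0$ is $\alpha$-extremal.*

*Proof.* Let $\nu:=-\Delta u$, a nonnegative measure on $\mathbb H$. Define the flux

$$
J(s):=\int_{\mathbb R}\partial_su(s+\mathrm it)\,dt\in[0,\infty].
$$

Choose an even $\chi\in C_c^\infty(\mathbb R)$ that equals $1$ near $0$ and is nonincreasing on $[0,\infty)$. Put $\chi_R(t):=\chi(t/R)$. The function $\bar u_R(s):=\int\chi_R(t)u(s+\mathrm it)\,dt$ is $C^1$ on $[0,\infty)$. Integrating its distributional second derivative over $(0,S)$ gives

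$$
\bar u_R'(0)=\bar u_R'(S)+\int_{\{0<s<S\}}\chi_R\,d\nu+\int_0^S\!\!\int_{\mathbb R}\chi_R''\,u\,dt\,ds .
$$

For fixed $S$, the last term is $\mathcal O(R^{-1}\log R)$ by Proposition 3.2(iii). The other terms converge monotonically as $R\to\infty$. Hence

$$
J(0)=J(S)+\nu(\{0<s<S\}).
$$

Substitute $t=\lambda S$ in $J(S)$. Proposition 3.2(iv) and Fatou's lemma give $\liminf_{S\to\infty}J(S)\ge\pi d$. By Proposition 3.2(i),

$$
\int_{\mathbb R}\mathcal I_\alpha(\rho_t)\,dt=2J(0)\ \ge\ 2\pi d+2\nu(\mathbb H).
$$

This proves (4.1) and shows that equality forces $\nu=0$.

Conversely, let $u$ be harmonic. Then $\partial_su$ is nonnegative, harmonic, and continuous on $\overline{\mathbb H}$. It therefore dominates the Poisson integral of its boundary values, so

$$
d\ \ge\ s\,\partial_su(s)\ \ge\ \frac1{2\pi}\int_{\mathbb R}\frac{s^2}{s^2+t^2}\,\mathcal I_\alpha(\rho_t)\,dt .
$$

Letting $s\to\infty$ gives equality in (4.1). ∎

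### 4.2. The de Bruijn inequality

**Theorem 4.2** (Sharp bound on the entropy gain). *Let Assumption 2.1 hold. Then*

$$
\limsup_{\delta\downarrow0}\int_\delta^\infty\frac{h_\alpha(\rho_t)+h_\alpha(\rho_{-t})-2h_\alpha(\rho_0)}{t^2}\,dt\ \le\ \frac{\pi}{2m}\,\mathcal I_\alpha(\rho_0). \tag{4.2}
$$

*Equality holds if and only if $\Psi_0$ is $\alpha$-extremal. In that case, the upper limit is a limit.*

*Proof.* Let $\mathcal Pu$ be the Poisson integral of the boundary values of $u$. By Proposition 3.2(iii), it is continuous on $\overline{\mathbb H}$ and grows at most logarithmically. The function $g:=u-\mathcal Pu$ is superharmonic, vanishes on the boundary, and is $o(|\zeta|)$ at infinity. The Phragmén–Lindelöf principle gives

$$
g\ge0\quad\text{in }\mathbb H . \tag{4.3}
$$

Put $E(t):=u(\mathrm it)+u(-\mathrm it)$, which is the numerator in (4.2). Since $u$ is $C^1$ and $u(0)=0$, we have $E(t)=o(t)$ as $t\to0$. For real $s>0$,

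$$
\frac{\pi\,\mathcal Pu(s)}s=\int_0^\infty\frac{E(t)}{s^2+t^2}\,dt .
$$

This differs from $\int_s^\infty E(t)t^{-2}\,dt$ by at most

$$
s^{-2}\int_0^s|E(t)|\,dt+s^2\int_s^\infty|E(t)|\,t^{-4}\,dt ,
$$

which tends to zero as $s\downarrow0$. Also, $u(s)/s\to\frac12\mathcal I_\alpha(\rho_0)$. Therefore

$$
\int_s^\infty\frac{E(t)}{t^2}\,dt=\frac\pi2\,\mathcal I_\alpha(\rho_0)-\pi\frac{g(s)}s+o(1),
$$

and (4.2) follows from (4.3).

If $u$ is harmonic, the Phragmén–Lindelöf principle applies to $-g$ as well, so $g\equiv0$. Otherwise, $g>0$ in $\mathbb H$ by the strong minimum principle. Hopf's boundary lemma then gives $\liminf_{s\downarrow0}g(s)/s>0$, and (4.2) is strict. ∎

**Remark 4.3** (Interpretation and scope). The density $\rho_{-t}$ is the one generated at time $t$ by the phase $-\theta_0$. Both theorems thus constrain the pair of controls $\pm\theta_0$. For $\theta_0=0$ they concern forward time only; for example, $\int_0^\infty\mathcal I(\rho_t)\,dt\ge\pi md$.

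When the characteristic flow $X$ of [2] exists, $h(\rho_t)-h(\rho_0)$ is the mean of $\log\det\mathrm DX(t;\cdot)$ under $\rho_0$. Inequality (4.2) then bounds a weighted time integral of the mean log-Jacobian of the generator.

No uniform positive lower bound for the Fisher action holds on a fixed interval $[0,T]$, as wide Gaussians show. The theorems also do not characterize the targets reachable at a prescribed time.

### 4.3. Consequences for uncertainty relations

Let $r_\vartheta:=|e^{-\mathrm i\vartheta(|x|^2-\Delta)/2}\Psi_0|^2$ be the *quadrature density* at angle $\vartheta$. The angles $0$ and $\pi/2$ give position and momentum. The lens transform (*cf.* [19]) states that

$$
\rho_{\tan\vartheta}(x)=(\cos\vartheta)^d\,r_\vartheta(x\cos\vartheta),\qquad|\vartheta|<\tfrac\pi2 . \tag{4.4}
$$

Hence $\mathcal I_\alpha(\rho_{\tan\vartheta})=\cos^2\vartheta\,\mathcal I_\alpha(r_\vartheta)$ for every $\alpha>0$, and

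$$
\int_{\mathbb R}\mathcal I_\alpha(\rho_t)\,dt=\int_{-\pi/2}^{\pi/2}\mathcal I_\alpha(r_\vartheta)\,d\vartheta . \tag{4.5}
$$

The density $Q_1$ is the standard Husimi density, and $S_{\rm W}:=h(Q_1)-d\log(2\pi)$ is the *Wehrl entropy*.

**Corollary 4.4** (Averaged uncertainty relations). *For every normalized Schwartz function $\Psi_0$ and every $\alpha\ge1$,*

$$
\frac1\pi\int_{-\pi/2}^{\pi/2}\mathcal I_\alpha(r_\vartheta)\,d\vartheta\ \ge\ 2d, \tag{4.6}
$$

$$
S_{\rm W}-d\ \ge\ \frac1\pi\int_{-\pi/2}^{\pi/2}h(r_\vartheta)\,d\vartheta-\frac d2\log(\pi e)\ \ge\ 0 . \tag{4.7}
$$

*Proof.* Inequality (4.6) follows from (4.1) and (4.5).

Letting $\alpha\downarrow1$ in $u_\alpha(1)=U_\alpha(1)-U_\alpha(0)$ gives

$$
u_1(1)=h(Q_1)-h(\rho_0)-\tfrac d2\log(\pi e).
$$

By (4.4), $h(\rho_{\tan\vartheta})=h(r_\vartheta)-d\log\cos\vartheta$. The mean of $-\log\cos\vartheta$ is $\log2$, so

$$
\mathcal Pu_1(1)=\frac1\pi\int_{-\pi/2}^{\pi/2}h(r_\vartheta)\,d\vartheta+d\log2-h(\rho_0).
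$$

The first inequality in (4.7) is now (4.3) at $\zeta=1$. The second follows by averaging the entropic uncertainty principle $h(r_\vartheta)+h(r_{\vartheta+\pi/2})\ge d\log(\pi e)$ of [3, 5]. ∎

Lieb's bound $S_{\rm W}\ge d$ is an equality only for coherent states [6]. By the next section, the first inequality in (4.7) is an equality for all Gaussian states, including squeezed ones.

## 5. Extremal States and Vacuum

We now determine when the entropy is harmonic. A *Gaussian state* is a normalized function $e^q\in L^2(\mathbb R^d)$, where $q$ is a complex quadratic polynomial.

### 5.1. Gaussian and vortex extremals

**Proposition 5.1** (Examples). *The following states are $\alpha$-extremal for every $\alpha\ge1$:*

*(i) all Gaussian states;*

*(ii) for $d\ge2$, all normalized states $p(x_1+\mathrm ix_2)\,e^{-|x|^2/2}$, where $p$ is a polynomial in one variable.*

*Proof.* In case (i), $\log\Phi$ is quadratic in $z$. In case (ii), the solution of (2.1) is

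$$
\Phi(z,\zeta)=(1+\zeta)^{-d/2}\,p\Big(\frac{z_1+\mathrm iz_2}{1+\zeta}\Big)\exp\Big(-\frac{z\cdot z}{2(1+\zeta)}\Big).
$$

The operator $\Delta_z$ annihilates holomorphic functions of $z_1+\mathrm iz_2$, so $\operatorname{div}w=-d/(1+\zeta)$.

In both cases, $\operatorname{div}w$ is independent of $z$. By (3.3), $u_\alpha$ is harmonic for $\alpha>1$. By (3.9), so is $u_1$. ∎

### 5.2. Rigidity

Every non-Gaussian state in Proposition 5.1 has zeros. The next theorem shows that vacuum cannot be avoided. Its condition $\widehat\Psi_0\in L^1$ holds whenever $\Psi_0\in H^\sigma$ with $\sigma>d/2$, and hence in the setting of [2, Rem. 2.2].

We use two classical results.

- **Zerner's theorem** ([20]; [12, Thm. 9.4.7]). Let $P$ be a constant-coefficient holomorphic differential operator on $\mathbb C^n$. Let $\Omega$ be an open set that is given near $q_1\in\partial\Omega$ by $\{B<B(q_1)\}$, where $B$ is real and $C^1$. Assume that the principal symbol of $P$ does not vanish at $\partial B(q_1)$. If $G$ is holomorphic in $\Omega$ and $PG$ extends holomorphically to a neighborhood of $q_1$, then so does $G$.
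- **Hartogs' property** ([8, Ch. I, §7]). Let $W\subset\mathbb C^n$ be pseudoconvex and let $e\ne0$. For $q\in W$, let $r_e(q)$ be the supremum of all $r$ such that $q+\lambda e\in W$ for $|\lambda|<r$. Then $-\log r_e$ is plurisubharmonic on $W$, where the constant $-\infty$ is allowed.

**Theorem 5.2** (Gaussian rigidity). *Let (A.1) and (A.2) hold, and let $\Psi_0$ be $\alpha$-extremal for some $\alpha\ge1$. Assume one of the following:*

*(a) $d=1$;*

*(b) $\widehat\Psi_0\in L^1$, and there is $T>0$ such that $\rho_t(x)>0$ for all $(x,t)\in\mathbb R^d\times[0,T]$.*

*Then $\Psi_0$ is a Gaussian state.*

*Proof.* Let $Z:=\{\Phi=0\}\subset\mathbb C^d\times\mathbb H$. We show that $\Phi(\cdot,\zeta)$ has no zeros for some $\zeta$.

*Step 1: $\nabla_z\Phi\cdot\nabla_z\Phi=0$ on $Z$.* Suppose that this fails at a point of $Z$. After relabeling, $\partial_{z_1}\Phi\ne0$ there. The map $(z,\zeta)\mapsto(\Phi,z_2,\dots,z_d,\zeta)$ then takes a neighborhood of this point biholomorphically onto a polydisc $\{|\Phi|<\delta\}\times D'\times D$. If the polydisc is small, then on this neighborhood

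$$
|\operatorname{div}w|=\frac{|\Phi\,\Delta_z\Phi-\nabla_z\Phi\cdot\nabla_z\Phi|}{|\Phi|^2}\ \ge\ \frac c{|\Phi|^2}\ \ge\ \frac{2d}s .
$$

Apply Theorem 3.1 with an order $\beta\in(1,\alpha+1]$. We have $|\langle\operatorname{div}w\rangle|\le d/s$ and $\int Q_\zeta^\beta\le1$. Restricting the variance to the neighborhood above gives, for $\zeta\in D$,

$$
-\Delta U_\beta(\zeta)\ \ge\ c_1(\beta-1)\int_0^\delta r^{2\beta-3}\,dr=\frac{c_1}2\,\delta^{2\beta-2}\ \ge\ c_2>0 .
$$

The constants do not depend on $\beta$ or $\zeta$. If $\alpha>1$, take $\beta=\alpha$. If $\alpha=1$, let $\beta\downarrow1$ and use (3.9). In either case, $u_\alpha$ is not harmonic, a contradiction.

*Step 2: local structure of $Z$, and case (a).* Near a regular point of the analytic set $Z$, write $\Phi=\phi^n$, where $n\geq 1$ and $\phi$ has nonzero differential. Consider

$$
K:=\frac{\nabla_z\Phi\cdot\nabla_z\Phi}{\Phi}=n^2\phi^{n-2}\,\nabla_z\phi\cdot\nabla_z\phi .
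$$

This is holomorphic near the point if $n\ge2$, and by Step 1 also if $n=1$. The singular set of $Z$ has codimension at least two. By Riemann's second extension theorem (*cf.* [14]), $K$ is holomorphic on all of $\mathbb C^d\times\mathbb H$.

Equation (2.1) gives

$$
(n-1)\,\nabla_z\phi\cdot\nabla_z\phi=\phi\,(2\partial_\zeta\phi-\Delta_z\phi).
$$

Together with Step 1, this shows that $\nabla_z\phi\cdot\nabla_z\phi=0$ on $\{\phi=0\}$ for every $n$. If $d=1$, then $\partial_z\phi=0$ on this smooth curve, so $\zeta$ is locally constant on it. But then $\Phi(\cdot,\zeta)\equiv0$ for some $\zeta$, which is impossible. Regular points are dense in $Z$, so $Z=\emptyset$ in case (a).

*Step 3: in case (b), the complex zeros recede as $s\downarrow0$.* Since $\widehat\Psi_0\in L^1$, the function $\Phi$ extends continuously to $\mathbb R^d\times\overline{\mathbb H}$, with $\Phi(x,\mathrm it)=\Psi(x,t)$. For each $R\ge2$, there is therefore a rectangle

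$$
\mathcal R_R:=\{0<s<\delta_R,\ 0<t<T\}
$$

such that $\Phi(x,\zeta)\ne0$ for real $x$ with $|x|\le R$ and $\zeta\in\mathcal R_R$. We claim that

$$
\Phi(z,\zeta)\ne0\quad\text{for all }z\in\mathbb C^d\text{ with }|z|\le\tfrac{R-1}3\text{ and all }\zeta\in\mathcal R_R. \tag{5.1}
$$

Fix a closed disc $\{|\zeta-\zeta_0|\le r\}\subset\mathcal R_R$, and define the convex function

$$
B(x+\mathrm iy,\zeta):=2|y|+\sqrt{1+|x|^2}+R\,|\zeta-\zeta_0|^2/r^2 .
$$

It suffices to show that $Z$ misses the compact set $\{B\le R\}$. Suppose not, and let $q_1=(x_1+\mathrm iy_1,\zeta_1)$ minimize $B$ on $Z\cap\{B\le R\}$. Then $|x_1|\le R$ and $\zeta_1\in\mathcal R_R$, so $y_1\neq0$. Thus $B$ is smooth near $q_1$, and

$$
\operatorname{Re}\sum_j\big(2\partial_{z_j}B(q_1)\big)^2=\frac{|x_1|^2}{1+|x_1|^2}-4<0 . \tag{5.2}
$$

The set $\Omega:=\{B<B(q_1)\}$ is nonempty, convex, and disjoint from $Z$. Hence $G:=\Phi\log\Phi$ has a holomorphic branch on $\Omega$. By (2.1),

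$$
(\Delta_z-2\partial_\zeta)G=K .
$$

By Step 2, (5.2), and Zerner's theorem, $G$ extends holomorphically to a neighborhood of $q_1$.

Restrict to a complex line through $q_1$ and a point of $\Omega$. On this line, $G/\Phi$ is meromorphic near $q_1$ and has derivative $\Phi'/\Phi$. The derivative of a meromorphic function has zero residue, whereas $\Phi'/\Phi$ has positive residue at $q_1$. This contradiction proves (5.1).

*Step 4: in case (b), there are no complex zeros.* The set $W:=(\mathbb C^d\times\mathbb H)\setminus Z$ is pseudoconvex, since it is a convex domain with the zero set of a holomorphic function removed. Fix a unit vector $e\in\mathbb C^d\times\{0\}$. By Hartogs' property,

$$
v(\zeta):=-\log r_e(0,\zeta)
$$

is subharmonic or identically $-\infty$ on $\mathcal R_2$. By (5.1), $v\to-\infty$ as $s\downarrow0$, uniformly in $t\in(0,T)$.

Extend $v$ by $-\infty$ to $s\le0$. On the connected open set $\{s<\delta_2,\ 0<t<T\}$, the extension is upper semicontinuous and satisfies the local submean inequality. It equals $-\infty$ on an open subset, and hence everywhere. Since $e$ was arbitrary, $\Phi(\cdot,\zeta)$ has no zeros for $\zeta\in\mathcal R_2$.

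*Step 5: conclusion.* In both cases, there is a $\zeta$ for which $\Phi(\cdot,\zeta)=e^q$ with $q$ entire. The bound $Q_\zeta\le1$ gives $\operatorname{Re}q(z)\le C+|z|^2/(2s)$. By the Borel–Carathéodory inequality, $q$ is a polynomial of degree at most two.

Since $\Phi(\cdot,\zeta)\in L^2(\mathbb R^d)$, it is a Gaussian, and so is its Fourier transform $e^{-\zeta|\xi|^2/2}\widehat\Psi_0$. Thus $\widehat\Psi_0\in L^2$ is the exponential of a quadratic polynomial, and $\Psi_0$ is a Gaussian state. ∎

In the vacuum-free setting of Theorem 5.2(b), a non-Gaussian reference or a nonquadratic phase therefore makes both (4.1) and (4.2) strict. It remains to examine the restriction $\alpha\ge1$.

## 6. An Explicit Non-Gaussian Benchmark

The following computation is independent of Section 3. It shows that the Shannon order is the exact threshold for Theorem 4.1.

**Proposition 6.1** (Optimality of the range of orders). *Let $d=m=1$ and $p(x):=x^3-\frac32x$. Let $\Psi_0$ be the normalization of $(1+\varepsilon p(x))e^{-x^2/2}$. For every $\alpha>0$,*

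$$
\int_{\mathbb R}\mathcal I_\alpha(\rho_t)\,dt=2\pi+\frac{9\pi(\alpha-1)}{\alpha}\,\varepsilon^2+\mathcal O(\varepsilon^3)\qquad(\varepsilon\downarrow0). \tag{6.1}
$$

*Consequently, for every $\alpha\in(0,1)$ and every $d$, inequality (4.1) fails for some Schwartz function.*

*Proof.* The polynomial $p$ is a multiple of the third Hermite polynomial. Up to a constant factor, which does not affect $\mathcal I_\alpha$, we therefore have

$$
r_\vartheta(x)=|1+\varepsilon e^{-3\mathrm i\vartheta}p(x)|^2e^{-x^2},\qquad
\mathcal I_\alpha(r_\vartheta)=\alpha\,\frac{\int r_\vartheta^\alpha\,|(\log r_\vartheta)'|^2}{\int r_\vartheta^\alpha}.
$$

Put $L:=\frac12\varepsilon^{-1/3}$. For small $\varepsilon$, we have $\varepsilon|p|\le\frac12$ on $[-L,L]$, and the denominator is bounded below uniformly in $\vartheta$.

We first discard the region $|x|>L$. Its contribution to the denominator is $\mathcal O(\varepsilon^n)$ for every $n$. The integrand of the numerator is at most

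$$
C\,|1+\varepsilon e^{-3\mathrm i\vartheta}p|^{2\alpha-2}(1+|x|)^8e^{-\alpha x^2}.
$$

For $\alpha\ge1$, the first factor grows polynomially. For $\alpha<1$, it is at most $|\sin3\vartheta|^{\alpha-1}\,\big|1-\varepsilon|p|\big|^{\alpha-1}$. Both singularities are integrable, the second uniformly in $\varepsilon$ after the substitution $x=\varepsilon^{-1/3}y$. After integration in $\vartheta$, this region therefore contributes $\mathcal O(\varepsilon^n)$ for every $n$.

On $[-L,L]$, integration by parts replaces $\alpha\int r_\vartheta^\alpha|(\log r_\vartheta)'|^2$ by $-\int r_\vartheta^\alpha(\log r_\vartheta)''$, with boundary terms of the same negligible size. Moreover,

$$
\log r_\vartheta=-x^2+2\varepsilon\cos(3\vartheta)\,p-\varepsilon^2\cos(6\vartheta)\,p^2+\mathcal O\big(\varepsilon^3(1+|x|)^9\big),
$$

and the expansion may be differentiated twice. Let $\mathbb E$ denote the mean under $\mathcal N(0,\frac1{2\alpha})$. Since $\mathbb Ep=\mathbb Ep''=0$, we obtain, up to the discarded terms,

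$$
\mathcal I_\alpha(r_\vartheta)=2-4\alpha\varepsilon^2\cos^2(3\vartheta)\,\mathbb E[pp'']+\varepsilon^2\cos(6\vartheta)\,\mathbb E[(p^2)'']+\mathcal O(\varepsilon^3).
$$

Here $\mathbb E[pp'']=6\,\mathbb E[x^4-\frac32x^2]=\frac{9(1-\alpha)}{2\alpha^2}$. Integrating over $|\vartheta|<\pi/2$ and using (4.5) proves (6.1).

For $d>1$, multiply by a Gaussian in the remaining variables. By additivity, this adds $2\pi(d-1)$ to the Fisher action. ∎
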